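# A square-root law for the bamboo garden trimming problem with $d$ distinct growth rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the discrete Bamboo Garden Trimming problem (BGT), $n$ bamboos grow at daily rates $h(1)\ge\dots\ge h(n)$, one of them is cut each day, and the greatest height ever reached is to be minimized. The standard lower bound on the optimum $H^*$ is the sum $H$ of the rates. We determine, up to a factor $d^{o(1)}$, the worst-case error of this bound on gardens with $d$ distinct rates. We prove that $H^*\le H+O(\sqrt d\log d)\,h(1)$ for all $d\ge2$, whatever the rates and the number of bamboos, and that the exponent $1/2$ cannot be lowered. When the multiplicities of the rates are written in binary, we also prove that, for every fixed $0<\varepsilon<1/2$, it is NP-hard to distinguish $H^*=H$ from $H^*>H+d^{1/2-\varepsilon}h(1)$. Hence, in that encoding, no lower bound computable in polynomial time has a smaller error exponent than $H$, unless P = NP.

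**Keywords:** Bamboo trimming, Pinwheel scheduling, Lower bounds, Hardness of approximation.

## 1 Introduction

We study the discrete Bamboo Garden Trimming (BGT) problem [9]. There are $n$ bamboos, initially of height zero, with daily growth rates $h(1)\ge\dots\ge h(n)>0$. At the end of each day one bamboo is cut back to zero. The height of a perpetual schedule is the supremum of the heights reached, and $H^*$ denotes the least possible height. A schedule has height at most $K$ exactly when bamboo $i$ never waits more than $K/h(i)$ days for a cut. Thus BGT is the optimization form of pinwheel scheduling [12]. With $H=\sum_i h(i)$, we always have $H\le H^*\le 2H$ [9].

Della Croce [3] rounded the rates to two geometric families and compared the resulting schedule with $LB=\max\{2h(1),H\}$. He obtained a ratio of about $1.888$, tending to $12/7$ when $H\gg h(1)$, and asked for a lower bound stronger than $LB$ in the cases that limit his analysis. The general ratio has since been lowered to $12/7$ [4], $10/7$ [11], $4/3$ [14] and $9/7$ [20]. The last of these uses stronger bounds for gardens dominated by a few bamboos.

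Here we ask how accurate $LB$ is, and whether it can be improved, when $H\gg h(1)$. Call $(H^*-H)/h(1)$ the *excess* of the garden. It measures the error in days of growth of the fastest bamboo. Gąsieniec et al. [8] bounded the excess by $3\sqrt{H/h(1)}$. Fetik [5] recently improved this to $O(\log^3(2H/h(1)))$ and showed that the excess can be almost logarithmic in $H/h(1)$.

A *species* is the set of all bamboos having a given rate. Rounding algorithms work by reducing the number $d$ of species, or of geometric families, so it is natural to ask how the excess depends on $d$. Pinwheel instances with two and three distinct periods were studied in [13, 19]. For general $d$, the best earlier bound that we know is the elementary bound $d$ given below. The instances of [5] use at least of order $u^8$ species to reach excess $u$.

We show that the worst excess is $d^{1/2+o(1)}$. We also consider gardens in *compact form*, given as a list of distinct rational rates with multiplicities in binary. For these, it is NP-hard to distinguish excess zero from excess above $d^{1/2-\varepsilon}$. Earlier hardness results concern the exact problem. Deciding whether $H^*=H$ is NP-hard [16], even strongly [17], and pinwheel feasibility is PSPACE-complete [6]. Those results hold also when the bamboos are listed one by one, whereas ours needs the compact form.

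To see where the excess comes from, consider the garden in Table 1, with $H=12$.

| Species | Bamboos | Rate | Days used | Cuts in any 18 consecutive days |
|---|---|---|---|---|
| A | 3 | $1$ | $1 \bmod 4$ | 4 or 5 |
| B | 4 | $3/4$ | $3 \bmod 4$ | 4 or 5 |
| C | 9 | $2/3$ | even | 9 |

*Table 1: A 16-bamboo garden with $H^*=H=12$. Each species is cut in rotation on its own days.*

Species C needs nine days in every window of 18 days. The numbers of cuts of A and of B in such a window fluctuate, and the excess is zero because the two fluctuations cancel. With $d$ species, the fluctuations could add up to order $d$. We show that they can always be kept near $\sqrt d$, and that it is hard to tell whether they can be kept much lower.

It is convenient to plan the cuts in continuous time.

**Lemma 1.** *Suppose that each bamboo $i$ is given real cutting times, with at least one in every interval $(t,t+1/h(i)]$. Suppose also that every interval $(t,t+\tau]$ contains at most $\Lambda\tau+E$ cuts in all. Then $H^*\le\Lambda+E\,h(1)$.*

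*Proof.* Execute the cuts having positive times in chronological order, one per day, breaking ties arbitrarily. The days that bamboo $i$ waits for a cut correspond to cuts in a closed interval of length $1/h(i)$. There are at most $\Lambda/h(i)+E$ of them. ∎

Spacing the cuts of each species evenly gives $\Lambda=H$ and $E=d$, so the excess is at most $d$.

Several of our ingredients have earlier sources. Evenly spaced visits with random phases appear in [15], and varying phases in [5]. The patterns in Proposition 2 resemble the trains of agents used in fence patrolling [10]. The setting of our lower bound is that of Fetik [5]: one dominant species, deadlines perturbed at many scales, a comparison of two overlapping windows, and a two-dimensional Fourier analysis. The main new ingredients are the switching construction of Proposition 2, the square-root estimate of Proposition 7, and the recovery of an exact cover in Propositions 8 and 9.

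## 2 Main result

**Theorem 1.** *There is an absolute constant $C$ such that every garden with at most $d$ species, $d\ge2$, satisfies $H^*\le H+C\sqrt d\,(\log d)\,h(1)$.*

**Theorem 2.** *Fix $0<\varepsilon<1/2$. For gardens in compact form, with $d$ denoting the number of species, it is NP-hard to distinguish*
$$H^*=H\qquad\text{from}\qquad H^*>H+d^{1/2-\varepsilon}h(1).$$
*Gardens of the second kind exist for arbitrarily large $d$.*

The proofs go through the following steps.

1. Evenly spaced cuts can be kept out of phase (Proposition 1).
2. The number of cuts in windows of one fixed length can be controlled (Propositions 2 and 3).
3. This settles gardens with a dominant species, and then all gardens (Propositions 4 and 5).
4. For the gardens of our reduction, an exact cover gives excess zero (Proposition 6).
5. Conversely, a small excess gives an exact cover (Propositions 7–9).

### 2.1 The upper bound

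In this part all rates are at most 1, and $d$ is an upper bound on the number of species. We may assume that $d$ exceeds a large absolute constant. Put $\Delta=\sqrt d\log d$ and $\mathbb T=\mathbb R/\mathbb Z$, and write $\{x\}$ for the fractional part. Implied constants are absolute.

A *stream* is a nondecreasing right-continuous function $N:\mathbb R\to\mathbb Z$, where $N(t')-N(t)$ counts the cuts in $(t,t']$. It *serves $k$ items with period $p$* if $N(t+p)-N(t)\ge k$ for all $t$. Dealing out its cuts cyclically then gives each item a cut in every interval $(t,t+p]$. In particular, $a$ items of period $p$ may be bundled into one item of period $p/a$. The *rate* of an item is the reciprocal of its period.

**Proposition 1.** *Let $k\le d$, $\omega>0$, and $\lambda_j=q_j\omega+\nu_j\ge0$ for $1\le j\le k$, where the $q_j$ are integers and $|q_j|,|\nu_j|\le d^{20}$. There are streams $N_j$ such that, for all $t$ and all $\tau\ge0$,*
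$$N_j(t+\tau)-N_j(t)\ge\lfloor\lambda_j\tau\rfloor,$$
$$\sum_j\bigl(N_j(t+\tau)-N_j(t)\bigr)\le\Bigl(\sum_j\lambda_j+\sqrt d\Bigr)\tau+O\bigl(\sqrt{d\log d}\bigr).$$

*Proof.* We take $N_j(t)=\lfloor\lambda_jt+\psi_j(t)\rfloor$, with $\psi_j$ nondecreasing and $d^{-1/2}$-Lipschitz. The first inequality is then immediate. The second follows, on setting $x=\omega t$, if
$$\Bigl|\sum_j\bigl(\{q_jx+\nu_jt+\psi_j(t)\}-\tfrac12\bigr)\Bigr|=O\bigl(\sqrt{d\log d}\bigr)\qquad\text{for all }x\in\mathbb T,\ t\in\mathbb R.\tag{1}$$

Choose independent uniform points $X_i\in\mathbb T^k$, $i\in\mathbb Z$. Let $\psi$ be continuous, with $\psi(0)\in[0,1)^k$ and $\psi(i\sqrt d)\equiv X_i$. On each *epoch* $[i\sqrt d,(i+1)\sqrt d]$ let it be linear, with increment in $[0,1)^k$. This increment is independent of $X_i$, so $\psi(t)$ is uniform modulo 1 for each fixed $t$.

Enclose the fractional part between two 1-periodic $d$-Lipschitz functions with values in $[0,1]$ and means within $1/d$ of $1/2$. The two corresponding sums are $O(d^{22})$-Lipschitz in $(x,t)$. It therefore suffices to control them on a grid of $O(d^{45})$ points per epoch. By Hoeffding's inequality, a deviation of $5\sqrt{d\log d}$ from the mean has probability $O(d^{-50})$ at one point. So an epoch fails with probability $O(d^{-5})$.

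This failure depends only on $X_i$ and $X_{i+1}$. The Lovász local lemma [1] gives a choice that works on any finite set of epochs. A limit of these functions $\psi$, supplied by the Arzelà–Ascoli theorem, satisfies (1). ∎

The next proposition is the core of the upper bound. If a group of items has period close to $1/b$, its number of cuts per unit interval fluctuates in a pattern that drifts slowly around a circle. Patterns drifting at different speeds may eventually line up. We detect this in advance from the slowly drifting groups. On the few arcs concerned, we switch the faster drifting groups to other streams, whose fluctuations cancel.

**Proposition 2.** *Let $b\ge1$ be an integer. Consider $k\le d$ groups, where group $j$ has $n_j$ items of period*
$$p_j=K_j/W_j,\qquad W_j=bK_j+\sigma_j,\qquad\sigma_j\in\{1,-1\},$$
*and $K_j$ is a positive multiple of $d^{13}$. Suppose that $n_j/K_j\ge1/d$ and $V=\sum_jn_j/K_j\le2d$. Suppose also that each interval $[K,d^{15}K]$ contains $K_j$ for at most $G$ indices $j$. Put $\ell=\sum_jn_j/p_j$. Then the groups can be served so that:*

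*(i) every interval $(t,t+1]$ contains at most $\ell+O(\sqrt{V\log d}+\log d+G)$ cuts;*

*(ii) every interval $(t,t+\tau]$ contains $O(d\ell\tau+V+k\log d)$ cuts.*

*Proof.* Order the groups so that $K_1\ge\dots\ge K_k$. Let $n'_j$ be the multiple of $K_j/d^3$ for which
$$z_j=\sigma_j(n'_j-n_j)\in[K_j/d^3,\,2K_j/d^3),$$
and put $\phi_j=n'_j/K_j$. Then $1/(2d)\le\phi_j\le3d$.

*Step 1: patterns.* Put $S=d^{13}$ and divide $\mathbb Z_S$ into $d^{10}$ *cells* of $d^3$ consecutive points. For each $j$ and each cell, independently, place an arc of $\{\phi_j\}d^3$ consecutive points starting at a uniform point of the cell. Let $w_j(v)$ be $\lfloor\phi_j\rfloor$ plus the number of arcs of group $j$ that contain $v$. Put
$$g_j(v)=\sigma_j(w_j(v)-\phi_j),\qquad\bar g_j(v)=\max_{|v'-v|\le2}g_j(v').$$
The variable $g_j(v)$ has mean zero, variance at most $\phi_j$, and absolute value at most 2. It differs from $\bar g_j(v)$ with probability at most $8/d^3$.

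By Bernstein's inequality, there is $T=O(\sqrt{V\log d}+\log d)$ such that
$$\Pr\Bigl[\sum_{j\le l}\bar g_j(v+s_j)>T\Bigr]\le d^{-15}$$
for all $v$, all $l\le k$ and all $s\in\mathbb Z_S^k$. Call a cell *critical for $s$* if this event occurs for some $l$ and some $v$ in the cell. This has probability at most $d^{-11}$. For cells pairwise at least five apart, these events are mutually independent.

Among more than $d^2$ critical cells there would be $d^2/10$ that are pairwise five apart. This has probability at most $(d^{10}d^{-11})^{d^2/10}$. There are at most $d^{13d}$ vectors $s$, so we can fix the patterns such that **at most $d^2$ cells are critical for every $s$**.

*Step 2: zones.* On $\mathbb T\times\mathbb R$ define
$$\gamma_j(x,t)=g_j\bigl(\lfloor S(x+\sigma_jt/K_j)\rfloor\bigr).$$
Let $l(j)$ be the number of indices $i$ with $K_i>d^{15}K_j$. Let $C_j$ be the set where $\sum_{i\le l(j)}\gamma_i>T$. With $\delta=d^{-8}$ and $Z_0^+=\emptyset$, put
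$$Z_j=Z_{j-1}^+\cup C_j,\qquad Z_j^+=Z_j+[-\delta,\delta]\times[-2K_j,2K_j].$$

We claim that, for each $t$, the section of $Z_k^+$ at time $t$ is covered by $d^2$ arcs of length $3d^{-7}$. If $(x,t)\in Z_k^+$, then some $C_j$ contains a point $(x',t')$ with $|x-x'|\le d\delta$ and $|t-t'|\le2dK_j$. For $i\le l(j)$ we have $S|t-t'|/K_i\le1$. Hence
$$\gamma_i(x',t')\le\bar g_i(\lfloor Sx'\rfloor+s_i),\qquad s_i=\lfloor S\sigma_it/K_i\rfloor.$$
Thus $\lfloor Sx'\rfloor$ lies in a cell that is critical for $s$. Since $s$ depends only on $t$, the claim follows.

*Step 3: two reference streams.* Put $\iota_j=0$ if $\sigma_j=1$, and $\iota_j=\lceil\phi_j\rceil+1$ otherwise. Put $\kappa_j=\sigma_j(n'_j-\iota_jK_j)$, so that $K_j/(2d)\le\kappa_j\le3dK_j$. There are streams $m_j$ with
$$\sum_{i\ge j}\bigl(m_i(t)-\kappa_it/K_i\bigr)=O(\log d)\qquad\text{for all }j,t.\tag{2}$$
To obtain them, take a balanced binary tree with leaves $1,\dots,k$ in order, and give its root the stream $\lfloor t\sum_i\kappa_i/K_i\rfloor$. A node with stream $X$ passes $\lfloor\alpha X\rfloor$ and $X-\lfloor\alpha X\rfloor$ to its children, where $\alpha$ is the left child's share of the rate. By induction, any final segment of the leaves below a node receives its share of $X$ up to an error bounded by the height of the node.

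Fix $j$ and omit it from the notation. Define a nondecreasing $\Phi:\mathbb Z\to\mathbb Z$ by $\Phi(0)=0$ and
$$\Phi(u+\sigma)-\Phi(u)=\sigma w(\lfloor Su/K\rfloor).$$
Then $\Phi(u+K)=\Phi(u)+n'$ and $\Phi(u)=\phi u+O(K/d^{10})$. Put
$$A(t)=\Phi(\lfloor Wt\rfloor),\qquad B(t)=\iota\lfloor Wt\rfloor+m(t),\qquad y(t)=B(t)-A(t).$$
Write $\gamma=\gamma(bt,t)$ and $\mu=m(t+1)-m(t)-\kappa/K$. From $W=bK+\sigma$ and $\kappa/K=\sigma(\phi-\iota)$ we get
$$A(t+1)-A(t)=bn'+\sigma\phi+\gamma,\qquad y(t+1)-y(t)=-\sigma b\kappa+\mu-\gamma,\tag{3}$$
and also $y(t)=-\sigma\kappa bt+O(\kappa/d^9)$. Call $-\sigma y/\kappa\in\mathbb T$ the *position* of an integer $y$. The position of $y(t)$ is then $bt+O(d^{-9})$.

*Step 4: switching.* For $i\in\mathbb Z$ put $t_i=iK+j$. Let $Y_i$ be the $\delta/2$-neighbourhood of the projection to $\mathbb T$ of $Z_j\cap(\mathbb T\times[t_i-K,t_i+K])$. Since $Y_i\times\{t_i\}\subseteq Z_k^+$, at most $d^2(3\kappa d^{-7}+1)\le z$ residues modulo $\kappa$ have position in $Y_i$.

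The arc $I_j=[j/d,\,j/d+1/(2d)]$ contains the positions of more than $z$ residues. So we can choose a set $R_i$ of exactly $z$ residues that contains all those with position in $Y_i$, and only residues with position in $Y_i\cup I_j$.

Let $\Gamma_i(0)=0$, and let $\Gamma_i(y+1)-\Gamma_i(y)$ be 1 if $y\bmod\kappa\in R_i$ and 0 otherwise. With $c(t)=\lfloor(t-j)/d\rfloor$, define
$$\Gamma(t,y)=\max_i\bigl(\Gamma_i(y)+c(t)-|c(t)-iK/d|\bigr).$$
This function has three properties.

- In $y$ its increments are 0 or 1, and $\Gamma(t,y+\kappa)=\Gamma(t,y)+z$.
- In $t$ it is nondecreasing. It changes only at integers $t\equiv j\pmod d$, and by at most 2.
- For $t_i\le t<t_{i+1}$ the maximum is attained at $i$ or $i+1$, because any two of the $\Gamma_i$ differ by at most $z\le K/d$.

The stream of group $j$ is
$$N(t)=A(t)+\Gamma\bigl(t,\,B(t)-A(t)\bigr).$$
The right side is nondecreasing separately in $t$, $A$ and $B$, so $N$ is a stream. During a time $p$, the stream $A$ grows by $n'$, and $B$ grows by at least $\iota K=n'-\sigma\kappa$. Hence $N$ grows by at least $n'-\sigma z=n_j$, and it serves the group.

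An increment of $N$ is at most the sum of the increments of $A$, $B$ and $2c$. Since $(\phi+2)W=O(dn_j/p_j)$, this gives (ii).

*Step 5: the count.* Fix $t$ and put $x=bt\bmod1$. By (3),
$$N_j(t+1)-N_j(t)=\frac{n_j}{p_j}+\frac{z_j}{K_j}+e_j+\rho_j,$$
where
$$e_j=\gamma+\Gamma(t,y(t)+\mu-\gamma)-\Gamma(t,y(t))$$
and $\rho_j\in[0,2]$ accounts for the change of $\Gamma$ in its first argument. At most one $\rho_j$ is nonzero, and $\sum_jz_j/K_j\le1$.

The number $e_j$ lies between $\gamma_j$ and $\mu_j$, so it is $O(\log d)$. All integers between $y(t)$ and $y(t)+\mu-\gamma$ have position within $\delta/2$ of $x$. Consequently:

- if $(x,t)\in Z_j$, both relevant functions $\Gamma_i$ have increments 1 there, and $e_j=\mu_j$;
- if $(x,t)\notin Z_j^+$ and $x$ is farther than $\delta$ from $I_j$, both have increments 0 there, and $e_j=\gamma_j$.

Let $j^*$ be the least index with $(x,t)\in Z_{j^*}^+$, or $k+1$ if there is none. For $j>j^*$ we have $e_j=\mu_j$, and these terms sum to $O(\log d)$ by (2). For $j<j^*$ we have $e_j=\gamma_j$ with at most one exception.

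If $j^*>1$, then $(x,t)\notin C_{j^*-1}$, so the first $l(j^*-1)$ terms $\gamma_j$ sum to at most $T$. At most $G$ further indices are below $j^*$, and each has $\gamma_j\le2$. Therefore $\sum_je_j\le T+2G+O(\log d)$, which proves (i). ∎

**Proposition 3.** *Consider at most $d$ species, where species $j$ has $n_j$ items of real period $p_j\ge1$. Put $\ell=\sum_jn_j/p_j$. They can be served so that:*

*(i) every interval $(t,t+1]$ contains at most $\ell+O(\Delta)$ cuts;*

*(ii) every interval $(t,t+\tau]$ contains at most $d^2(\ell+1)\tau+d^2$ cuts.*

*Proof.* Put $Q=\lceil\sqrt d\rceil$. In a species of period $p$, form as many bundles of $\lfloor p\rfloor$ items as possible, say $\nu$ bundles. Each has rate $\alpha=\lfloor p\rfloor/p\in(1/2,1]$. Dirichlet's approximation theorem gives coprime integers $1\le b\le a\le Q$ such that $\theta=a\alpha-b$ satisfies $|\theta|\le1/Q$.

Let $k\le\nu$ be the largest nonnegative integer with $\lceil k\alpha\rceil-k\alpha\le2/Q$. Serve $k$ bundles by the stream $\lfloor\lceil k\alpha\rceil t\rfloor$, which has exactly $\lceil k\alpha\rceil$ cuts in each unit interval. Over all species, these streams exceed the rates they serve by at most $2\sqrt d$.

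Put $\bar n=\lfloor(\nu-k)/a\rfloor$. We claim that
$$\bar n|\theta|\le1/a.\tag{4}$$
Suppose not, and consider the integers $k+1+k_0+ak_1\le\nu$, where $0\le k_0<a$ and $0\le k_1<\bar n$. Up to a common shift, their multiples of $\alpha$ are $k_0b/a+k_1\theta+k_0\theta/a$ modulo 1. The points $k_0b/a+k_1\theta$ meet every closed arc of length $|\theta|$, and the last term lies between 0 and $\theta$. So the multiples meet the arc $[-2/Q,0]$, contrary to the choice of $k$.

If $\bar n\ge d^{15}$, combine the remaining bundles, $a$ at a time, into a *group* of $\bar n$ items of rate $b+\theta$. In either case, whatever is left of the species has total rate at most $d^{20}$. Serve these leftovers by Proposition 1, with all $q_j=0$.

Now fix $b$, and let $d_b>0$ be the number of groups with this value of $b$. Put
$$\beta=\tfrac12\min\bigl\{1,\sqrt{b\log d/d_b}\bigr\}.$$
For each group, let $x=\bar n\theta$ if $\bar n|\theta|\ge2/d$, and $x=2/d$ otherwise. By (4), $2/d\le|x|\le1/b$. Let $\sigma$ be the sign of $x$. Round $\bar n/|x|\ge d^{15}$ to an adjacent number $K$ of the form $d^{13}\lceil(1+\beta)^i\rceil$, downwards if $\sigma=1$ and upwards otherwise. This changes it by a factor of at most $1+2\beta$. Hence
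$$\frac1d\le\frac{\bar n}K\le\frac2b,\qquad0\le\bar n\Bigl(\frac\sigma K-\theta\Bigr)\le\frac4d+\frac{2\beta}b.$$

Raise the rate of the items to $b+\sigma/K$, and merge groups having the same $(\sigma,K)$. Proposition 2 applies with $V\le2d_b/b$ and $G=O(\beta^{-1}\log d)$. Including the rounding, these groups exceed their original total rate by $O(\sqrt{d_b\log d/b}+\log d)$ cuts in a unit interval. By the Cauchy–Schwarz inequality,
$$\sum_{b\le Q}\Bigl(\sqrt{d_b\log d/b}+\log d\Bigr)\le\sqrt{d\log d}\,\Bigl(\sum_{b\le Q}\frac1b\Bigr)^{1/2}+Q\log d=O(\Delta).$$
This proves (i). An interval of length $\tau$ contains $O(d(\ell+\Delta)\tau+d\log d)$ cuts of all the streams together, which proves (ii). ∎

**Proposition 4.** *Suppose that all species except one have combined rate $\ell$, where $\ell+1\le H/d^3$. Then, for some $\Lambda=H+O(\Delta)$, there is a schedule indexed by $\mathbb Z$ in which every bamboo of rate $h$ waits at most $\Lambda/h$ days between cuts.*

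*Proof.* Let species $j$ have $n_j$ bamboos of rate $h_j$, the dominant species being species 0. For a large constant $C_1$, put
$$\Lambda=H+C_1\Delta,\qquad k=\lceil2/h_0\rceil,\qquad W=\lfloor\Lambda/(kh_0)\rfloor.$$
Then $\Lambda/4\le W\le\Lambda/2$. Take $W$ days as the unit of time, and apply Proposition 3 to the species $j\ne0$ with periods $p_j=(\Lambda/h_j-2d^2)/W\ge1$. We have
$$\sum_{j\ne0}\frac{n_j}{p_j}\le\frac{\ell W}\Lambda\Bigl(1+\frac{4d^2}\Lambda\Bigr)\le\min\Bigl\{\ell,\ \frac{\ell W}\Lambda+1\Bigr\}.$$

Let $N(i)$ be the sum of the resulting streams at the end of day $i$. Part (ii) of Proposition 3 gives $N(i)-N(i-y)\le y/2+d^2$. Put the cuts in a queue that executes one per day. Its output is counted by
$$N'(i)=\min_{y\in\mathbb Z,\ y\ge0}\bigl(N(i-y)+y\bigr).$$
Since $N'\le N$ and $N'(i+d^2)\ge N(i)$, each cut is delayed by between 0 and $d^2+1$ days. So the gaps in species $j\ne0$ are at most $\Lambda/h_j$.

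The bound $N(i+W)\le N(i)+\ell W/\Lambda+O(\Delta)$ passes through the minimum to $N'$, a standard property of such queues [18]. Therefore the number of free days among any $W$ consecutive days is at least
$$\frac{W(n_0h_0+C_1\Delta)}\Lambda-O(\Delta)\ \ge\ \frac{n_0}k-1+\frac{C_1\Delta}4-O(\Delta)\ \ge\ \frac{n_0}k.$$
Any $kW\le\Lambda/h_0$ consecutive days thus contain $n_0$ free days. Cut species 0 in rotation on the free days. ∎

**Proposition 5.** *Every garden with at most $d$ species and $h(1)=1$ satisfies $H^*\le H+O(\Delta)$.*

*Proof.* If $H\le d^{20}$, apply Proposition 1 with $\lambda_j=n_jh_j$ and $q_j=0$, and then Lemma 1.

Otherwise put $\omega=H/d^6$, and let species 0 have the largest total rate. For $j\ne0$, put $q_j=\lfloor n_jh_j/\omega\rfloor$ and set aside $\lfloor q_j\omega/h_j\rfloor$ bamboos of species $j$. Their total rate $\lambda_j$ is within 1 of $q_j\omega$.

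The remaining garden has total rate $H'\ge H/d$. Its species other than 0 have combined rate $\ell$, with $\ell+1\le d(\omega+1)\le H'/d^3$. Proposition 4 gives it a schedule with
$$\Lambda=H'+O(\Delta)=\Bigl(d^6-\sum_{j\ne0}q_j\Bigr)\omega+O(d).$$

Apply Proposition 1 to $\lambda_0=\Lambda$ and the other $\lambda_j$. Stream $j\ne0$ serves the bamboos set aside from species $j$. The successive cuts of stream 0 follow the schedule of the remaining garden. An interval of length $1/h$ contains at least $\lfloor\Lambda/h\rfloor$ of these cuts, so it contains a cut of each remaining bamboo of rate $h$. The rates of the streams sum to $H+O(\Delta)$, and Lemma 1 applies. ∎

After scaling, this proves Theorem 1. The bound extends to the geometric families used in pinwheel algorithms. The algorithm of [9] uses one such family, and that of [3] uses two.

**Corollary 1.** *If all rates lie in $r\ge2$ families of the form $\{c\,2^{-k}:k\in\mathbb Z\}$, then $H^*\le H+O(\sqrt r\log r)\,h(1)$.*

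*Proof.* Let $h(1)=1$, and take $c\in(1/2,1]$ for each family. As in [3], pack its bamboos, in nonincreasing order of rate, into sets of total rate exactly $c$ and a remainder of total rate below $c$. A full set can be treated as one bamboo of rate $c$, a member of rate $c\,2^{-k}$ receiving every $2^k$-th cut.

Fold the remainders as in [14]. While two of their bamboos have rate at most $1/2$, replace the two slowest, of rates $h'\le h$, by one of rate $2h$ whose cuts they take in turn. The total rate grows by no more than the minimum rate does, and hence by at most 1 overall. At most $2r+3$ bamboos remain from the remainders. Theorem 1 now applies with $d=3r+3$. ∎

### 2.2 The lower bound and hardness

We reduce from Exact Cover by 3-Sets with every element in at most three triples, which is NP-complete [7]. We may also assume:

$(*)$ Two triples share at most one element, and no three triples meet pairwise in three distinct elements.

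To enforce $(*)$, replace each triple $\{x,y,z\}$ by seven triples on a new $3\times3$ array of elements. These are the three rows, the main diagonal, and the three columns with their diagonal entries replaced by $x$, $y$ and $z$ respectively. An exact cover must use either the three rows or the other four triples, so the answer is unchanged. Property $(*)$ holds because the intersection graph within an array is bipartite and each new triple has at most one old element.

Let the elements be $1,\dots,s$, with $3\mid s$. By adding disjoint triples on new elements, we may assume that $s$ is large in terms of $\varepsilon$. From now on, implied constants may depend on $\varepsilon$.

**The garden.** Put $q=s^3$. By the prime number theorem for progressions, the interval $[q,1.01q]$ contains at least $4s$ primes congruent to 1 modulo 3. Give each triple $X$ its own such prime $q_X$. Let $v_j$ be a product of four such primes: the $q_X$ with $j\in X$, completed by primes used only for $j$. The $v_j$ are distinct.

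Let $\phi_j$ be the least number in $\frac13+\mathbb Z$ that is at least $v_j/(3q)$. Then $\Phi=\sum_j\phi_j$ is an integer smaller than $q^4$. Put
$$J=q^{\lceil300/\varepsilon\rceil},\qquad D=\lceil J^{(1-\varepsilon)/2}\rceil,\qquad B=J\Phi+D\le J^2.$$
Let $M$ be the least integer with $M\ge J^{32}$ and $M\equiv1\pmod3$. Let $m$ be $M^{J+2}$ times the product of all the primes used.

For each *scale* $c=1,\dots,J$ and each element $j$, put $V_{cj}=v_jM^c$. Species $(c,j)$ has
$$n_{cj}=\phi_j\,(m/V_{cj}-1)\quad\text{bamboos of rate}\quad1/(m-V_{cj}).$$
Species 0 has $n_0=m-\sum_{c,j}\phi_jm/V_{cj}>0$ bamboos of rate $1/m$.

These multiplicities are integers, since $m/V_{cj}\equiv1\pmod3$ and $3\mid s$. We have $H=1$, $h(1)\le2/m$ and $d=sJ+1$. Also $\log m=O(J\log J)$, so the compact form is computable in polynomial time.

**Proposition 6.** *If there is an exact cover, then $H^*=1$.*

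*Proof.* For each scale $c$ and each triple $X$ of the cover, reserve one residue class of days modulo $q_XM^c$. Split it into three classes modulo $3q_XM^c$, one for each species $(c,j)$ with $j\in X$. For that species also reserve $\phi_j-v_j/(3q_X)$ classes modulo $V_{cj}$. This number is a nonnegative integer.

There are at most $J(s+\Phi)\le M$ reserved classes. We make them disjoint by giving them different residues modulo $M$.

Since $3V_{cj}$ divides $m-V_{cj}$, the days of species $(c,j)$ form exactly $n_{cj}$ classes modulo $m-V_{cj}$. The moduli $q_XM^c$ and $V_{cj}$ divide $m$, so the unreserved days form exactly $n_0$ classes modulo $m$. Give one class to each bamboo. ∎

For the converse, suppose from now on that $H^*\le1+D/m$, and put $m'=m+D$. There is a periodic schedule [12], of period $P$ say, with gaps at most $m'$ in species 0 and at most $m'-V_{cj}$ in species $(c,j)$. Extend it to all of $\mathbb Z$.

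For real $x$ and $r$, let $N_{cj}(x,r)$ be the signed number of cuts of species $(c,j)$ from time 0 to time $x+\lfloor r\rfloor m'$, minus $\lfloor r\rfloor n_{cj}$. Omitting the indices, define
$$u=N(x,r+1)-N(x,r),\qquad f=N(x+V,r)-N(x,r),\qquad e=u-f.$$
These functions are integer-valued and $P$-periodic in both variables. Means and norms below refer to the uniform probability on $[0,P)^2$. Let $Z$ be the periodic function obtained by subtracting from $N$ its linear part.

Clearly $f\ge0$. Also $e\ge0$, since any $m'-V$ consecutive days contain a cut of every bamboo of the species. Put
$$U_c=\sum_ju_{cj},\qquad E_c=\sum_je_{cj},\qquad U=\sum_cU_c.$$
Species 0 takes at least $n_0$ of any $m'$ consecutive days. Hence
$$0\le U\le m'-n_0-\sum_{c,j}n_{cj}=B.$$
If species $(c,j)$ is cut with frequency $\lambda$, then $\mathbb Ef=\lambda V$ and $\mathbb Ee=\lambda(m'-V)-n_{cj}$. Eliminating $\lambda$ gives
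$$|\mathbb Ef-\phi_j|\le\frac{\phi_jD+VB}{m-V}\le\frac1M,\qquad\text{and so}\qquad\mathbb E(B-U)+\sum_c\mathbb EE_c\le D+1.\tag{5}$$

We use two classical facts about Fourier multipliers on the two-dimensional torus, with frequencies $(k,l)\in\mathbb Z^2$. Both hold for $1<p<\infty$, with a bound $C_p$ depending only on $p$.

**(F1)** Partition $\mathbb Z$ into $\{0\}$ and the sets $\{k:2^i\le|k|<2^{i+1}\}$. Call the products of two such sets *blocks*. A multiplier with values in $\{0,1,-1\}$ that is constant on blocks has norm at most $C_p$ on $L^p$. This is the Littlewood–Paley theorem for double series [21, Chapter XV].

**(F2)** For all real $\alpha,\beta$, the multiplier $\operatorname{sgn}(\alpha k+\beta l)$ has norm at most $C_p$ on $L^p$. This is M. Riesz's theorem on the Hilbert transform, transferred to a linear flow [2].

Fix $p\in(1,2)$ with $1-1/p\le\varepsilon/12$, and write $(\xi,\tau)=(k,l)/P$. We first show that fluctuations at different scales cannot cancel. As a result, one scale is almost perfectly scheduled.

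**Proposition 7.** *Some scale $c$ satisfies $\|U_c-\Phi\|_p+\|E_c\|_p\le q^{-73}$.*

*Proof.* Fix $c$. Consider a block with $2^i\le|k|<2^{i+1}$ and $2^{i'}\le|l|<2^{i'+1}$. Call it *slow* if $2^{i'-i}<M^{c-1/2}$, *fast* if $2^{i'-i}\ge M^{c+1/2}$, and *central* otherwise. Blocks with $l=0\ne k$ are slow, and blocks with $k=0\ne l$ are fast. Let $\Pi_c^-$, $\Pi_c^+$ and $\Pi_c$ be the projections on the slow, fast and central blocks. The central blocks of different scales are disjoint.

Put $\mu=M^{-1/4}$ and take a species of scale $c$. On fast blocks $V|\xi|\le\mu|\tau|$, and on slow blocks $|\tau|\le\mu V|\xi|$. At nonzero frequencies,
$$\hat f=(\exp(2\pi\mathrm iV\xi)-1)\hat Z,\qquad\hat u=(\exp(2\pi\mathrm i\tau)-1)\hat Z.$$
On fast blocks it follows that
$$|\hat f|^2=O\bigl(\min\{1,\mu|\tau|\}^2\bigr)|\hat Z|^2=O\Bigl(\frac1\mu\int_0^\mu|\exp(2\pi\mathrm iy\tau)-1|^2\,dy\Bigr)|\hat Z|^2.$$
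For $0\le y\le1$, the increment $N(x,r+y)-N(x,r)$ lies in $[0,B]$ and has mean at most $yB$. Its variance is therefore at most $yB^2$. Parseval's identity now gives $\|\Pi_c^+f\|_2=O(B\sqrt\mu)$. The same argument with the increments $N(x+yV,r)-N(x,r)$ gives $\|\Pi_c^-u\|_2=O(B\sqrt\mu)$.

We have $u-\mathbb Eu-\Pi_cu=\Pi_c^+e+\Pi_c^+f+\Pi_c^-u$. Sum over $j$, and use (F1) and $sB\sqrt\mu\le1/J$, to obtain
$$\|U_c-\mathbb EU_c-\Pi_cU_c\|_p=O(\|E_c\|_p+1/J).\tag{6}$$

Put $\Omega=(D+1)(JB)^{1-1/p}=O(J^{1/2-\varepsilon/4})$. The functions $B-U$ and $E_c$ lie in $[0,B]$. So (5) and Hölder's inequality give
$$\|U-\mathbb EU\|_p\le2\Omega,\qquad\sum_c\|E_c\|_p\le\Omega.$$
Summing (6) over $c$ yields $\|\sum_c\Pi_cU_c\|_p=O(\Omega)$. By (F1), this remains true when the terms are given arbitrary signs. Khintchine's inequality and Minkowski's inequality, with $p\le2$, then give
$$\Bigl(\sum_c\|\Pi_cU_c\|_p^2\Bigr)^{1/2}\le\Bigl\|\Bigl(\sum_c|\Pi_cU_c|^2\Bigr)^{1/2}\Bigr\|_p=O(\Omega).$$

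By (6) again, the average over $c$ of $\|U_c-\mathbb EU_c\|_p+\|E_c\|_p$ is $O(\Omega/\sqrt J)=O(q^{-75})$. Finally, $|\mathbb EU_c-\Phi|\le s/M+\mathbb EE_c$ by (5). ∎

Fix this scale, and omit $c$ from the notation for individual species. Measure $x$ in units of $M^c$ days, so that $V_j=v_j$. We next rule out schedules in which a species is dense in some regions and sparse in others.

**Proposition 8.** *Put $L=q^{30}$ and $\delta=q^{-6}$. There are nonnegative functions $w_j$ on $\mathbb Z$, of period $v_j$, such that:*

*(i) the sum of $w_j$ over a period is within $0.01$ of $\phi_j$;*

*(ii) for every integer $0\le i<L$, the sum $\sum_jw_j(i)$ is within $\delta$ of an integer.*

*Proof.* Put $R=q^{16}$. Let $\mathcal A$ average a function over translations by $[0,R]^2$, and put $Y_j=\mathcal AZ_j$. For any periodic $g$, both partial derivatives of $\mathcal Ag$ have norm at most $2\|g\|_p/R$.

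The increments of $N_j$ over a distance at most $v_j$ in $x$, or at most 1 in $r$, have norm at most $\|U_c\|_p\le q^4$. Such translations therefore change the derivatives of $Y_j$ by at most $2q^{-12}$ in norm. Integrating the derivatives gives
$$\|v_j\partial_xY_j-\mathcal A(f_j-\mathbb Ef_j)\|_p=O(q^{-8}),\qquad\|\partial_rY_j-\mathcal A(u_j-\mathbb Eu_j)\|_p=O(q^{-12}).$$
Put $Y_0=-\sum_{j\ge1}Y_j$, $v_0=0$ and $G_j=(\partial_r-v_j\partial_x)Y_j$. Proposition 7 shows that $\|G_j\|_p=O(q^{-8})$ for $0\le j\le s$.

Fix $j\ge1$. Let $\chi(\theta)$ be 1 for $|\theta-v_j|\le1/4$, 0 for $|\theta-v_j|\ge1/2$, and linear in between. For $\xi\ne0$ and $\theta=\tau/\xi$, the relation $\sum_{i=0}^sY_i=0$ gives
$$\widehat{\partial_xY_j}=\frac{1-\chi(\theta)}{\theta-v_j}\,\hat G_j-\sum_{i\ne j}\frac{\chi(\theta)}{\theta-v_i}\,\hat G_i.$$
The $v_i$ are distinct integers. So each coefficient $\beta(\theta)$ is absolutely continuous, vanishes at infinity, and has total variation $O(1)$. Thus
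$$\beta(\tau/\xi)=\frac12\int\operatorname{sgn}(\xi)\operatorname{sgn}(\tau-y\xi)\,\beta'(y)\,dy.$$
By (F2), the right side, which is zero for $\xi=0$, is a multiplier of norm $O(1)$. Hence $\|\partial_xY_j\|_p=O(sq^{-8})$, and $\|\partial_rY_j\|_p=O(q^{-3})$.

Also $\|Z_j-Y_j\|_p=O(Rq^4)$. With $T=q^{41}$, it follows that $(Z_j(x,r+T)-Z_j(x,r))/T$ has norm $O(q^{-3})$. Since $|\mathbb Eu_j-\phi_j|\le1/M+q^{-73}$, we conclude that
$$\Bigl\|\frac1T\sum_{t=0}^{T-1}u_j(x,r+t)-\phi_j\Bigr\|_p=O(q^{-3}).\tag{7}$$

The functions $U_c$ and $E_c$ are integer-valued. So $U_c=\Phi$ and $E_c=0$ outside a set of measure $q^{-73}$. By (7) and a union bound, there is a point $(x_0,r_0)$ such that:

- for every $j$, the average in (7) at this point is within $0.01$ of $\phi_j$;
- $U_c=\Phi$ and $E_c=0$ at $(x_0+i,r_0+t)$ for all integers $0\le i\le L$ and $0\le t\le T$.

Put $a_j(i,t)=N_j(x_0+i+1,r_0+t)-N_j(x_0+i,r_0+t)$. For $0\le i<L$ and $0\le t\le T$, these are integers in $[0,\Phi]$, and
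$$a_j(i,t+1)=a_j(i+v_j,t),\qquad\sum_ja_j(i,t+1)=\sum_ja_j(i,t).$$
Let $\bar a_j(i)$ be the average over $0\le t<T$. Then $\sum_j\bar a_j(i)$ is an integer, and $|\bar a_j(i+v_j)-\bar a_j(i)|\le\Phi/T$. Since $e_j=0$ at these points, $\sum_{0\le i<v_j}\bar a_j(i)$ equals the average in (7).

Take $w_j(i)=\bar a_j(i\bmod v_j)$. Then (i) holds, and (ii) follows from $sL\Phi/T\le\delta$. ∎

**Proposition 9.** *If functions as in Proposition 8 exist, then there is an exact cover.*

*Proof.* Put $\tilde w_j=\min\{w_j,1\}$ and $A_j=\{i:w_j(i)>\delta\}$. Below we average $[0,1]$-valued functions over residue classes, always with a joint period of at most $2q^{22}$. Restricting such an average to $[0,L)$ changes it by $O(q^{-8})$.

By (i), the mean of $w_j$ is at most $0.34/q$. By (ii),
$$\sum_k\tilde w_k(i)\ge1-\delta\qquad\text{for all }i\in A_j\cap[0,L).\tag{8}$$
Averaging (8) shows that each $A_j$ has density at most $s/q$.

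Call a triple $X$ *full* if, on some residue class modulo $q_X$, each of the three functions $\tilde w_k$ with $k\in X$ has mean at least $0.27$. If an element $k$ belonged to two full triples $X$ and $X'$, the mean of $\tilde w_k$ would be at least
$$\frac{0.27}{q_X}+\frac{0.27}{q_{X'}}-\frac1{q_Xq_{X'}}>\frac{0.34}q.$$
So the full triples are disjoint. It remains to show that they cover each element $j$.

Since $\phi_j\in\frac13+\mathbb Z$, some value $w_j(y)$ is at distance at least $0.32/v_j>s\delta$ from the integers. Let $\mathcal P$ be the class of $y$ modulo $v_j$. By (ii), every point of $\mathcal P\cap[0,L)$ lies in some $A_k$ with $k\ne j$.

If $k$ shares no triple with $j$, then $v_k$ is coprime to $v_j$, and $A_k$ has density at most $s/q$ in $\mathcal P$. For a triple $X\ni j$, let $A_X$ be the union of the two sets $A_k$ with $k\in X\setminus\{j\}$. Let $\beta_X$ be its density in $\mathcal P$.

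By $(*)$, the periods of the sets $A_X$ are pairwise coprime, and the period of $A_X$ shares only the prime $q_X$ with $v_j$. By the Chinese remainder theorem, these sets are independent in $\mathcal P$. Moreover, $\beta_X$ is also the density of $A_X$ in the class of $y$ modulo $q_X$. Therefore
$$\prod_{X\ni j}(1-\beta_X)\le s^2/q+O(sq^{-8})\le10^{-6}.$$
There are at most three factors, so $\beta_X\ge0.99$ for some $X\ni j$.

By (8), the means of all the $\tilde w_k$ on the class of $y$ modulo $q_X$ sum to at least $0.98$. For $k\notin X$, the period $v_k$ is coprime to $q_X$, so these elements contribute at most $0.34s/q$ in all. The three elements of $X$ therefore contribute at least $0.97$. Each contributes at most $0.34q_X/q\le0.35$, and hence at least $0.27$. Thus $X$ is full. ∎

*Proof of Theorem 2.* If there is an exact cover, Proposition 6 gives $H^*=H$. Otherwise Propositions 7–9 give
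$$H^*>1+D/m\ge H+\tfrac12D\,h(1).$$
Since $d=sJ+1\le J^{1+\varepsilon/300}$, we have $D/2\ge d^{1/2-\varepsilon}$ for large $s$. There are arbitrarily large instances without an exact cover, which proves the last assertion. ∎

**Corollary 2.** *Fix $0<\varepsilon<1/2$ and suppose that P $\ne$ NP. No lower bound $LB'\le H^*$ computable in polynomial time from the compact form satisfies $H^*-LB'\le d^{1/2-\varepsilon}h(1)$ for all gardens.*

*Proof.* Such a bound would be at most $H$ in the first case of Theorem 2, and greater than $H$ in the second. ∎

## 3 Conclusions

With $d$ distinct growth rates, the worst-case error of the bound $H$ is $d^{1/2+o(1)}$ days of growth of the fastest bamboo. For gardens in compact form, no lower bound computable in polynomial time has a smaller exponent, unless P = NP. In pinwheel terms, Theorem 1 says that an instance with $d\ge2$ distinct periods, all at least $m$, is schedulable whenever its density is at most $1-C\sqrt d\log d/m$.

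Three questions remain. The first is whether the worst excess is exactly of order $\sqrt d$. The second is whether schedules meeting Theorem 1 can be generated in time polynomial in the compact form, since we have proved only their existence. The third concerns gardens listed bamboo by bamboo. Our reduction uses exponentially many bamboos, so it leaves open whether, in that encoding, $H^*$ can be estimated within $O(h(1))$ in polynomial time.
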